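# From maximum likelihood to Bayesian inference on compact parameter spaces via backward refinement

Claude

*Autonomous unpublished manuscript*

Running title: Backward Refinement and Inference

**Abstract**

Gibson and Hambly showed that two closure principles, data augmentation and completeness, can turn point estimation into Bayesian inference in smooth one-parameter models. We show that neither smoothness nor finite dimension is needed if the imputed data come from a Gaussian thought experiment and the principles are applied backwards from a distant horizon. For any compact metric parameter space and upper semicontinuous likelihood, we solve the resulting nonlinear recursion in the limit of small steps, starting from maximum likelihood with or without a penalty. As the horizon grows along a subsequence, a prior emerges. The inferences converge to its exact posteriors whenever, under that prior, the likelihood is almost everywhere continuous and has positive integral.

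For parameter boxes satisfying a local homogeneity condition we identify the prior, and no subsequence is needed. With the Hellinger form of the thought experiment it is Jeffreys' prior in regular models and the Hellinger prior in irregular one-parameter models, while the BIC penalty leads to Bayesian model averaging. We also give two results that impute only the model's own samples. Backward refinement of an explicit estimator yields Bayesian inference in the uniform model, which was Gibson and Hambly's counter-example. In finite models with positive densities, non-lattice log-likelihood ratios and distinct Chernoff informations, their own operator takes maximum likelihood to Bayesian inference in one step.

Keywords: Bayesian inference, generalised data augmentation, maximum likelihood, non-regular models, objective priors.

## 1 Introduction

Let $\mathcal K$ be a parameter space and let $x$ denote the outcome of an experiment, with likelihood $L_x:\mathcal K\to[0,\infty)$. We allow the empty experiment, for which $L_\emptyset=1$. A *system of inferences* $\Theta=\{p_x\}$ assigns a probability measure on $\mathcal K$ to each outcome. A point estimator gives the system $p_x=\delta_{\hat\theta(x)}$, and a system is Bayesian if $p_x\propto L_x\pi$ for a single prior $\pi$.

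Gibson, Streftaris and Zachary [10] proposed that the systems an observer regards as valid should be closed under data augmentation and under weak limits. Gibson and Hambly [9] asked whether an observer who accepts these principles, and a point estimator, is thereby led to Bayesian inference. They iterated a refinement operator $\Psi$ and proved that the answer is positive for one-parameter exponential families satisfying growth and boundary conditions. Hartigan's maximum-likelihood prior [11] appears in the limit. They obtained the same conclusion for other smooth one-parameter models by assuming expansions for the Markov chains involved. For the uniform distribution they showed that their construction fails.

This leaves open whether the emergence of Bayes' rule is a by-product of asymptotic normality or a general property of likelihood. We show that it is general. Our main result, Theorem 3.2, applies to every compact metric parameter space and upper semicontinuous likelihood. In particular, if the likelihoods are positive and continuous, an observer who accepts maximum likelihood for real data combined with a Gaussian thought experiment must also accept a Bayesian system. The conclusion is exact for each data set. The data need not be independent, and the model may be discrete, irregular or nonparametric.

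Two ingredients come from [9]. The use of normal augmenting data is suggested in its discussion, for parameters in $\mathbb R^d$. A single step of our recursion is the repair used there to avoid a Dutch book. We chain these repairs backwards from a horizon, instead of iterating $\Psi$. The key observation is that the signal fitted by maximum likelihood is the gradient of the maximised log-likelihood. This allows the recursion to be linearised by the Cole–Hopf transformation [14], however irregular the estimator may be.

Other links between estimation and Bayesian inference have been studied. Martingale posteriors [6, 13] impute data forwards from a chosen predictive rule, and in general they are not posteriors for the given likelihood. Diffusion limits for repeated maximum-likelihood fitting in exponential families are studied in [15]. The solution of our recursion involves Shtarkov's normalised maximum likelihood [22]. Its connection with Jeffreys' prior in regular models is well known [12, 19], and its Gaussian form is studied in [16]. In those works the normalised distribution is introduced for its coding properties. Here it is derived from the point estimator and the two principles.

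Section 2 defines the construction. Section 3 states the main theorem and identifies the priors in several classes of models. The theorem is proved in Section 4, with the identification of the priors postponed to the appendix. Section 5 treats the uniform and finite models without any Gaussian experiment, and Section 6 discusses the scope of the results.

## 2 Generalised data augmentation and backward refinement

We use the principles of [9, 10]. As in [9, Section 2], augmentation is applied to one experiment at a time.

**Augmentation Principle 2.1.** *Let $\Theta$ be valid. Choose an experiment and a further observation with law $\nu_\theta$, independent of it given $\theta$, and put*
$$P_x(\theta,\cdot)=\int p_{x,z}(\cdot)\,\nu_\theta(dz).$$
*Replacing $p_x$ by $p_xP_x$, for the outcomes $x$ of the chosen experiment, gives a valid system.*

**Completeness Principle 2.2.** *If a sequence of valid systems converges weakly at every outcome, then its limit is valid.*

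A valid system remains valid when restricted to fewer outcomes. A system derived from $\Theta$ by these operations is called *preferable* to $\Theta$.

The imputed data will be
$$Y_t=t\,h(\theta)+B_t,\qquad t\ge0, \tag{1}$$
where $B$ is a sequence of independent standard Brownian motions. We call $h$ the *signal*. The increments of $Y$ over consecutive intervals of equal length are i.i.d. given $\theta$, so $t$ plays the role of a sample size.

**Assumption 2.3.** *The space $\mathcal K$ is compact and metrisable. The map $h=(h_1,h_2,\dots):\mathcal K\to\ell^2$ is continuous and injective. For independent standard normal $\xi_j$, the series $\sum_jh_j\xi_j$ almost surely converges uniformly on $\mathcal K$.*

**Remark 2.4.**

1. Every compact metric space admits such a signal. Take $h_j=2^{-j}\operatorname{dist}(\cdot,\theta_j)$ for a dense sequence $(\theta_j)$.
2. By the Itô–Nisio theorem [4], the last condition says that the associated Gaussian process has a continuous version. It holds for any Hölder continuous $h$ on a compact subset of $\mathbb R^d$.
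3. For a signal observed in Gaussian noise of known variance, (1) can be taken to be further observation of the model itself.
4. For i.i.d. data with density $v_\theta$, a parametrisation-free choice is the *Hellinger signal* $h(\theta)=2\sqrt{v_\theta}$, expanded in an orthonormal basis. This is the Gaussian experiment associated with i.i.d. sampling in [17].

Let $\mathscr Y$ be the set of sequences $y$ for which $\langle h,y\rangle=\sum_jh_jy_j$ converges uniformly. It is a Borel linear space that contains $\ell^2$ and carries the law of $B_t$. The log-likelihood of the sufficient statistic $Y_t=y$ is
$$\Lambda_t(\theta;y)=\langle h(\theta),y\rangle-\tfrac t2|h(\theta)|^2 .$$
Put $D=\max|h|$ and $w=\mathbb E\max\langle h,B_1\rangle$. By Fernique's theorem [4], $\max|\langle h,B_t\rangle|$ has all exponential moments. We write $\|p-q\|=\sup_A|p(A)-q(A)|$ and $p(f)=\int f\,dp$.

Suppose the observer accepts point estimators $\hat\theta_t(x,y)$ for the combined data $(x,Y_t=y)$. Fix $x$, a horizon $T$ and a step $\Delta=T/N$. Define inferences at the times $k\Delta$ by $p_N(y)=\delta_{\hat\theta_T(x,y)}$ and, for $k=N-1,\dots,0$,
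$$p_k(y)=\int_{\mathcal K}\mathbb E\,p_{k+1}\big(y+\Delta h(\theta)+B_\Delta\big)\;p_k(y)(d\theta). \tag{2}$$
Thus $p_k(y)$ is stationary for the chain that imputes one increment and then draws from the inference at the next time.

Since $h$ is bounded, the laws of $\Delta h(\theta)+B_\Delta$ are within total variation distance $c<1$ of one another. The kernel of the chain is therefore a strict contraction. Hence (2) has a unique solution, which is the limit of repeated augmentation of any initial inference and is measurable in $y$. Each step of the recursion is thus licensed by Principles 2.1 and 2.2.

We call $p_x^{T,N}=p_0(0)$ the *backward refinement* of the estimator. The system $\{p_x^{T,N}\}$ is preferable to the initial one, and so is any limit of such systems.

## 3 Maximum-likelihood estimators and their limits

We allow a penalty $-\log a_T$, which may depend on the horizon. Ordinary maximum likelihood is the case $a_T=1$.

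**Assumption 3.1.** *The functions $L_x,a_T:\mathcal K\to[0,\infty)$ are upper semicontinuous, and $a_T\not\equiv0$. The estimator $\hat\theta_T(x,y)$ maximises $a_TL_xe^{\Lambda_T(\cdot;y)}$ and is Borel in $y$.*

Such maximisers exist by compactness and measurable selection. For upper semicontinuous $g\ge0$ write
$$M_T(g)=\max_{\theta\in\mathcal K}g(\theta)e^{\Lambda_T(\theta;B_T)},\qquad W_T(g)=\mathbb E\,M_T(g).$$
When $a_TL_x\not\equiv0$, define
$$p_x^T(A)=\frac{\mathbb E\big[M_T(a_TL_x)\,1_A(\hat\theta_T(x,B_T))\big]}{W_T(a_TL_x)},\qquad \pi_T=p^T_\emptyset . \tag{3}$$
This is the law of the estimator when $Y_T$ has the normalised maximum-likelihood distribution.

**Theorem 3.2.** *Suppose that Assumptions 2.3 and 3.1 hold.*

1. *If $a_TL_x\not\equiv0$, then $p_x^{T,N}\to p_x^T$ in total variation as $N\to\infty$. More precisely, for $D^2\Delta\le1/8$,*
$$\|p_x^{T,N}-p_x^T\|^2\le\big(\tfrac12D^2\Delta+34D^3T\sqrt\Delta\big)e^{2D^2T}.$$
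2. *Every sequence of horizons tending to infinity has a subsequence along which $\pi_T$ converges weakly. If $\pi_T\to\pi$ along a sequence $T\to\infty$, then along that sequence*
$$p_x^T(d\theta)\longrightarrow\frac{L_x(\theta)\,\pi(d\theta)}{\pi(L_x)}\quad\text{weakly,}$$
*for every $x$ such that $L_x$ is $\pi$-almost everywhere continuous and $\pi(L_x)>0$.*

The prior does not depend on $x$. It is the limit of the refined inference from no data at all. The theorem and the following corollary are proved in Section 4.

**Corollary 3.3.** *Suppose in addition that every $L_x$ is positive and continuous. For every choice of penalties, including none, some Bayesian system is preferable to penalised maximum likelihood. Conversely, every probability measure on $\mathcal K$ is the limiting prior for some choice of penalties.*

We now identify the prior under a local condition on the signal.

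**Assumption 3.4.** *The space $\mathcal K$ is a compact box in $\mathbb R^d$ with non-empty interior. There are exponents $\alpha_1,\dots,\alpha_d\in(0,2]$ and, for each $\theta$, a continuous function $s_\theta$ on $\mathbb R^d$, positive away from $0$, such that:*

1. *$s_\theta(A_cu)=c\,s_\theta(u)$ for $c>0$, where $A_c=\operatorname{diag}(c^{1/\alpha_1},\dots,c^{1/\alpha_d})$;*
2. *$|h(\theta')-h(\theta'')|^2/s_\theta(\theta'-\theta'')\to1$ as $\theta',\theta''\to\theta$ with $\theta'\ne\theta''$.*

For $s=s_\theta$, let $X$ be the centred Gaussian field with $X(0)=0$ and $\mathbb E(X(u)-X(v))^2=s(u-v)$. Its Pickands constant [18] is
$$\mathcal H(s)=\lim_{R\to\infty}R^{-d}\,\mathbb E\max_{u\in[0,R]^d}e^{X(u)-s(u)/2}.$$
We check in the appendix that the limit exists and lies in $(0,\infty)$. Define the *exponent* $\kappa=\sum_i1/\alpha_i$ and the *volume* $\mu(d\theta)=\mathcal H(s_\theta)\,d\theta$.

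**Theorem 3.5.** *Under Assumptions 2.3 and 3.4,*
$$T^{-\kappa}W_T(g)\to\mu(g)\quad\text{as }T\to\infty,\text{ for every continuous }g\ge0.$$
*For $a_T=1$ we have $\pi_T\to\mu/\mu(\mathcal K)$, without passing to a subsequence.*

A single point is given exponent $0$ and unit volume.

**Corollary 3.6.** *Let Assumption 2.3 hold, and let $\mathcal K$ be a finite union of sets $\mathcal K_i$, each a point or a box satisfying Assumption 3.4. Suppose they have exponents $\kappa_i$ and mutually singular volumes $\mu_i$. If $a_T=\max_ic_iT^{-\kappa_i}1_{\mathcal K_i}$ with $c_i>0$, then $\pi_T\to\pi\propto\sum_ic_i\mu_i$.*

The first three examples concern identifiable models on boxes, with upper semicontinuous likelihoods and the Hellinger signal.

**Example 3.7.** Let $\sqrt{v_\theta}$ be continuously differentiable in $L^2$, with non-singular Fisher information $i(\theta)$. Then $s_\theta(u)=u^{\top}i(\theta)u$. Write $\varphi$ for the standard normal density. Completing the square gives, for a box $F$,
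$$\mathbb E\max_{F}e^{X-s_\theta/2}=\varphi(0)^d\int_{\mathbb R^d}e^{-\operatorname{dist}(z,\,i(\theta)^{1/2}F)^2/2}\,dz .$$
Hence $\mathcal H(s_\theta)=\varphi(0)^d\sqrt{\det i(\theta)}$, and the limiting prior is Jeffreys' prior, in any dimension.

**Example 3.8.** Let $d=1$ and $s_\theta(u)=c(\theta)|u|^\alpha$, as is typical for densities with a moving jump or cusp. Rescaling $u$ gives $\pi(d\theta)\propto c(\theta)^{1/\alpha}d\theta$. This is the Hellinger prior of [21]; a related construction by packing numbers appears in [8].

For the uniform distribution on $(0,\theta)$, with $\theta\in[l,r]\subset(0,\infty)$, we have $|h(\theta)-h(\theta')|^2=8(1-\sqrt{\theta/\theta'})$ when $\theta<\theta'$. Thus $\alpha=1$ and $c(\theta)=4/\theta$. Maximum likelihood refines to the posterior for $d\theta/\theta$ whenever the largest observation is below $r$.

**Example 3.9.** In Example 3.7 suppose that $0\in\mathcal K$. Use the BIC penalty [20], which is $\frac12\log T$ for each non-zero coordinate. For $I\subset\{1,\dots,d\}$, let $\mathcal K_I$ be the set on which the coordinates outside $I$ vanish, and let $i_I$ be its information matrix. Corollary 3.6 gives the spike-and-slab prior
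$$\pi\propto\sum_I\varphi(0)^{|I|}\sqrt{\det i_I(\theta)}\;d\theta_I .$$
A rule that selects one model thus refines to exact Bayesian model averaging.

**Example 3.10.** Let $\mathcal K=\prod_{j\ge1}[-b_j,b_j]$, with $b_j>0$ and $\sum b_j<\infty$, and let $h(\theta)=\theta$. The $\theta_j$ might be the Fourier coefficients of a log-density. Use the penalty $\sum_jJ_j(\theta_j)$, where each $J_j\ge0$ is continuous and $J_j(0)=0$.

The maximisation defining $\pi_T$ separates over coordinates, so $\pi_T$ is a product measure. Apply Theorems 3.2 and 3.5 to each factor, with $e^{-J_j}$ in place of the likelihood. In the limit the $\theta_j$ are independent, with densities proportional to $e^{-J_j}$. Hence, for every positive continuous likelihood, a quadratic roughness penalty refines to the posterior under a truncated Gaussian series prior.

## 4 Proof of Theorem 3.2

We first indicate the idea. As $\Delta\to0$, the mean $m$ of $h$ under the solution of (2) formally satisfies Burgers' equation
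$$\partial_tm+(m\cdot\nabla)m+\tfrac12\nabla^2m=0,$$
with terminal value $h(\hat\theta_T)$. For maximum likelihood this terminal value is a gradient, and the Cole–Hopf transformation suggests (3).

The proof does not use the differential equation. We construct the candidate solution and compare it with (2) in relative entropy. The candidate's drift is a Föllmer drift [5], and the use of its martingale property to control a discretisation is in the spirit of [3].

We need the Gaussian logarithmic Sobolev and Poincaré inequalities [4]. Let $\lambda$ be a countable product of normal laws of variance $\Delta$. Let $u>0$ be a probability density in $L^2(\lambda)$ that is locally absolutely continuous in each coordinate. Then
$$\int u\log u\,d\lambda\le\frac\Delta2\int|\nabla\log u|^2u\,d\lambda,\qquad\int(u-1)^2d\lambda\le\Delta\int|\nabla u|^2d\lambda. \tag{4}$$
We also need Vitale's inequality [24]: for a continuous centred Gaussian process $G$ on a compact metric space,
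$$\mathbb E\exp\max\big(G-\tfrac12\operatorname{Var}G\big)\le\exp\big(\mathbb E\max G\big). \tag{5}$$

### 4.1 The candidate solution

Fix $x$, $T$ and $N$, and write $\hat\theta(y)=\hat\theta_T(x,y)$. Put
$$F(y)=\max_\theta\{\log(a_TL_x)(\theta)+\Lambda_T(\theta;y)\}.$$
This function is finite and convex on $\mathscr Y$, and $|F(y+z)-F(y)|\le\max|\langle h,z\rangle|$. For $0\le k\le N$, with $y'=y+B_{T-k\Delta}$, define
$$Z_k(y)=\mathbb E\,e^{F(y')},\qquad p_k^*(y)=\frac{\mathbb E\big[e^{F(y')}\delta_{\hat\theta(y')}\big]}{Z_k(y)},\qquad m_k^*(y)=\int h\,dp_k^*(y).$$
The expectations are finite by Fernique's theorem. We have $p_N^*=p_N$ and $p_0^*(0)=p_x^T$.

**Lemma 4.1.** *On every line in $\mathscr Y$ parallel to the $j$th coordinate axis, $\log Z_k$ is Lipschitz, and its derivative is almost everywhere the $j$th coordinate of $m_k^*$.*

*Proof.* Let $e_j$ be the $j$th unit vector. Evaluating the objective at $\hat\theta(y)$ gives
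$$F(y+se_j)\ge F(y)+s\,h_j(\hat\theta(y)).$$
So $h_j(\hat\theta)$ is a subgradient of $F$ along the line. It therefore equals the derivative outside a countable set. It follows that, for $k=N$,
$$Z_k(y+se_j)-Z_k(y)=\int_0^s(Z_km^*_{k,j})(y+re_j)\,dr .$$
Replacing $y$ by $y+B_{T-k\Delta}$ and taking expectations gives this identity for every $k$. The lemma follows because $Z_k>0$ and $|m_k^*|\le D$. □

Every maximiser supplies a subgradient and $h$ is injective, so the same argument shows that the maximiser in (3) is almost surely unique.

Let $\gamma$ be the law of $B_\Delta$. Define two laws for the next increment:
$$q_k^*(y,dz)=\frac{Z_{k+1}(y+z)}{Z_k(y)}\,\gamma(dz),\qquad q_k(y,dz)=\int e^{\Lambda_\Delta(\theta;z)}p_k(y)(d\theta)\;\gamma(dz).$$
The Markov property of $B$, and (2) together with the Cameron–Martin formula, give respectively
$$p_k^*(y)=\int p^*_{k+1}(y+z)\,q_k^*(y,dz),\qquad p_k(y)=\int p_{k+1}(y+z)\,q_k(y,dz). \tag{6}$$
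Thus $p_k^*(y)$ and $p_k(y)$ are the laws of $\hat\theta$ at the endpoints of two Markov chains started from $y$ at step $k$. Along the first chain, $m_k^*$ is a martingale bounded by $D$.

### 4.2 Convergence of the recursion

Write $m_k(y)=\int h\,dp_k(y)$, and let $\mathrm{KL}$ denote relative entropy.

**Lemma 4.2.** *If $D^2\Delta\le1/8$, then*
$$\mathrm{KL}\big(q_k^*(y,\cdot)\,|\,q_k(y,\cdot)\big)\le\frac\Delta2\int|m^*_{k+1}(y+z)-m_k(y)|^2q_k^*(y,dz)+34(D^2\Delta)^{3/2}.$$

*Proof.* Abbreviate $p=p_k(y)$ and $m=m_k(y)$. Let $\lambda$ be the law of $\Delta m+B_\Delta$. Let $u$ and $r$ be the densities of $q_k^*(y,\cdot)$ and $q_k(y,\cdot)$ with respect to $\lambda$. Since $\int r\,d\lambda=1$, the relative entropy equals
$$\int u\log u\,d\lambda+\int(r-1-\log r)\,d\lambda-\int(u-1)\log r\,d\lambda. \tag{7}$$

By Fernique's theorem $u\in L^2(\lambda)$. By Lemma 4.1,
$$\nabla\log u(z)=m^*_{k+1}(y+z)-m\qquad\lambda\text{-almost everywhere}.$$
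The first inequality in (4) therefore bounds the first term of (7) by the integral term in the statement. The second gives $\|u-1\|_2^2\le4D^2\Delta(1+\|u-1\|_2^2)$, so that
$$\|u-1\|_2^2\le8D^2\Delta .$$

Next,
$$r(z)=\int\exp\Big(\langle h-m,z-\Delta m\rangle-\tfrac\Delta2|h-m|^2\Big)dp .$$
The first term in the exponent has $p$-mean zero. Jensen's inequality thus gives $r\ge e^{-D^2\Delta/2}\ge\frac12$. Moreover,
$$\int r^2d\lambda=\iint e^{\Delta\langle h(\theta)-m,\,h(\theta')-m\rangle}p(d\theta)\,p(d\theta')\le1+16D^4\Delta^2,$$
because this exponent has mean zero and is bounded in modulus by $4D^2\Delta\le\frac12$.

For $r\ge\frac12$ we have $r-1-\log r\le2(r-1)^2$ and $|\log r|\le2|r-1|$. By the Cauchy–Schwarz inequality, the last two terms of (7) total at most
$$32(D^2\Delta)^2+8\sqrt8\,(D^2\Delta)^{3/2}\le34(D^2\Delta)^{3/2}. \qquad\square$$

*Proof of Theorem 3.2(1).* Put $\eta_k=\sup_y\|p_k(y)-p_k^*(y)\|$, so that $|m_k-m_k^*|\le2D\eta_k$. By the martingale property, the integral in Lemma 4.2 equals
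$$\int|m_{k+1}^*(y+z)-m_k^*(y)|^2q_k^*(y,dz)+|m_k^*(y)-m_k(y)|^2 .$$
Along the $q^*$-chain, the expectations of the first terms sum to at most $D^2$, by orthogonality of martingale increments.

Apply the chain rule for relative entropy to the two chains in (6), and then Pinsker's inequality. This gives
$$2\eta_k^2\le\beta+2D^2\Delta\sum_{j=k}^{N-1}\eta_j^2,\qquad\beta=\tfrac12D^2\Delta+34D^3T\sqrt\Delta .$$
Since $2D^2\Delta\le1$, the term $j=k$ can be absorbed on the left, leaving $\eta_k^2\le\beta+2D^2\Delta\sum_{j>k}\eta_j^2$. The discrete Gronwall inequality yields $\eta_0^2\le\beta e^{2D^2T}$. □

### 4.3 The limit of a distant horizon

The functional $W_T$ is built from a maximum and is not linear. We show that it becomes linear after normalisation, because distant parameter values almost never compete for the maximum.

Let $\mathbb Q_T$ be the law of $B_T$ tilted by $M_T(a_T)/W_T(a_T)$. Put $\tau=\hat\theta_T(\emptyset,B_T)$, which has law $\pi_T$ under $\mathbb Q_T$, and
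$$R(\theta)=a_T(\theta)e^{\Lambda_T(\theta;B_T)}/M_T(a_T).$$
Then $0\le R\le1=R(\tau)$. We use the metric $\rho(\theta,\theta')=|h(\theta)-h(\theta')|$, which generates the topology of $\mathcal K$.

**Lemma 4.3.** *For $\epsilon>0$, let $E_\epsilon$ be the event that some $\theta$ satisfies both $\rho(\theta,\tau)\ge\epsilon$ and $R(\theta)\ge\epsilon$. Whatever the penalty,*
$$\mathbb Q_T(E_\epsilon)\le\epsilon^{-1/2}\exp\big(w\sqrt T-T\epsilon^2/8\big).$$

*Proof.* On $E_\epsilon$ choose such a $\theta$ and put $v=(h(\theta)+h(\tau))/2$. The parallelogram law gives
$$\tfrac12\{\Lambda_T(\theta;B_T)+\Lambda_T(\tau;B_T)\}=\langle v,B_T\rangle-\tfrac T2|v|^2-\tfrac T8\rho(\theta,\tau)^2 .$$
Since $R(\theta)R(\tau)\ge\epsilon$, it follows that
$$M_T(a_T)1_{E_\epsilon}\le\epsilon^{-1/2}(\max a_T)\,e^{-T\epsilon^2/8}\max_ve^{\langle v,B_T\rangle-T|v|^2/2},$$
where $v$ ranges over midpoints of pairs in $h(\mathcal K)$. By (5), the last maximum has expectation at most $e^{w\sqrt T}$. Finally $W_T(a_T)\ge\max a_T$, because $\mathbb Ee^{\Lambda_T(\theta;B_T)}=1$ for each $\theta$. □

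**Lemma 4.4.** *Let $\pi_T\to\pi$ along a sequence $T\to\infty$. Let $g\ge0$ be upper semicontinuous and $\pi$-almost everywhere continuous, and let $\tau_g$ be a measurable maximiser of $gR$. Then, for every continuous $f$,*
$$\frac{\mathbb E[M_T(a_Tg)f(\tau_g)]}{W_T(a_T)}\to\pi(gf). \tag{8}$$
*In particular, $W_T(a_Tg)/W_T(a_T)\to\pi(g)$.*

*Proof.* We may assume that $g\le1$ and $|f|\le1$. With $S=\max gR$, the left side of (8) is $\mathbb E_{\mathbb Q_T}[Sf(\tau_g)]$.

Let $g^\epsilon(\theta)$ be the maximum of $g$ over the closed $\epsilon$-ball about $\theta$. It is upper semicontinuous and decreases to $g$ as $\epsilon\downarrow0$. Let $\omega$ be the modulus of continuity of $f$.

Outside $E_\epsilon$ we have $g(\tau)\le S\le g^\epsilon(\tau)+\epsilon$. We also have either $\rho(\tau_g,\tau)<\epsilon$ or $S\le\epsilon$. Hence
$$\big|\mathbb E_{\mathbb Q_T}[Sf(\tau_g)]-\pi_T(gf)\big|\le\pi_T(g^\epsilon-g)+\omega(\epsilon)+3\epsilon+2\mathbb Q_T(E_\epsilon).$$
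By the portmanteau theorem, $\pi_T(gf)\to\pi(gf)$, $\pi_T(g)\to\pi(g)$ and $\limsup\pi_T(g^\epsilon)\le\pi(g^\epsilon)$. Let $T\to\infty$, using Lemma 4.3, and then let $\epsilon\downarrow0$. □

*Proof of Theorem 3.2(2).* Convergent subsequences exist because $\mathcal K$ is compact. Apply Lemma 4.4 with $g=L_x$ and $\tau_g=\hat\theta_T(x,B_T)$. Taking $f=1$ shows that $W_T(a_TL_x)>0$ eventually, so $p_x^T$ is defined. Dividing (8) by this special case gives $p_x^T(f)\to\pi(L_xf)/\pi(L_x)$. □

*Proof of Corollary 3.3.* The first assertion follows from Theorem 3.2 and two applications of Principle 2.2, first in $N$ and then in $T$.

For the converse, let $a$ be a finitely supported probability mass function and take $a_T=a$. Then $\pi_T$ is carried by the support of $a$. If a continuous $g\ge0$ equals $1$ at one support point $\theta$ and vanishes at the others, then $W_T(ag)=a(\theta)$. By Lemma 4.4, every limit of $\pi_T$ is proportional to $a$, so $\pi_T\to a$. For a general $\pi$, choose finitely supported $a^{(k)}\to\pi$ and put $a_T=a^{(k(T))}$, where $k(T)\to\infty$ sufficiently slowly. □

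## 5 Limits arising from the model's own samples

In this section the data are i.i.d., and the imputed observations come from the sampling model itself, as in [9].

### 5.1 The uniform model

Let $\nu_\theta$ be uniform on $(0,\theta)$, with $\theta\in(0,\infty)$, and let $x_{(n)}$ be the largest of $n$ observations. Section 5.2 of [9] considers the estimators $c_nx_{(n)}$ with $c_n\to1$. It shows that iteration of $\Psi$ either collapses to maximum likelihood or has no limit. Nevertheless, the two principles do lead from estimators of this form to Bayesian inference.

**Theorem 5.1.** *Fix an integer $c\ge0$, and let $b_n$ be the smallest zero of the Laguerre polynomial of degree $n+c$. Refine the estimator $e^{b_N}x_{(N)}$ backwards from sample size $N$, imputing one uniform observation at each step. The refinement exists for $1\le n\le N$. As $N\to\infty$ it converges weakly, for every sample, to the posterior under the prior $\theta^{-c-1}d\theta$.*

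*Proof.* Suppose the inference at size $n+1$ is the law of $x_{(n+1)}e^{U_{n+1}}$, where $U_{n+1}\ge0$ does not depend on the data. This holds at size $N$, with $U_N=b_N$.

In the coordinate $u=\log(\theta/x_{(n)})$, the augmentation chain at size $n$ is
$$u\mapsto(u-\zeta)^++U_{n+1},$$
with $\zeta$ standard exponential. This is the recursion for sojourn times in an M/G/1 queue. If $\varrho=\mathbb EU_{n+1}<1$, it converges from any initial state to a stationary law, that of $U_n$. With $\phi_n(s)=\mathbb Ee^{-sU_n}$, the Pollaczek–Khinchine formula [1] reads
$$\phi_n(s)=\frac{(1-\varrho)\,s\,\phi_{n+1}(s)}{s-1+\phi_{n+1}(s)}.$$

For small $s\ge0$ put $z=s/(s-1)$ and $G_n(z)=(1-s)/\phi_n(s)$. The formula becomes
$$G_n(z)=\frac{G_{n+1}(z)-1}{(1-\varrho)z},\qquad 1-\varrho=G_{n+1}'(0).$$
Each refinement therefore shifts and renormalises a power series.

Write $\mathsf L_k$ for the $k$th Laguerre polynomial evaluated at $b_N$. The generating function [23] gives
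$$G_N(z)=(1-z)^{-1}e^{-b_Nz/(1-z)}=\sum_{k\ge0}\mathsf L_kz^k .$$
These polynomials equal $1$ at the origin, and their smallest zeros decrease strictly with the degree. Hence $\mathsf L_k>0$ for $k<N+c$. By induction, $\varrho<1$ at every step and
$$G_n(z)=\sum_{j\ge0}\frac{\mathsf L_{N-n+j}}{\mathsf L_{N-n}}\,z^j,\qquad1\le n\le N. \tag{9}$$
In particular $\phi_n$ is analytic at $0$. The moments of $U_n$ are therefore finite, and each is a polynomial in finitely many coefficients of (9).

Now $0<b_N\le1$, $\mathsf L_{N+c}=0$ and
$$(k+1)\mathsf L_{k+1}=(2k+1-b_N)\mathsf L_k-k\mathsf L_{k-1}.$$
Solving this recurrence in both directions shows that $\mathsf L_{N+c+i}/\mathsf L_{N+c-1}\to-i$ for each fixed integer $i$. So the $j$th coefficient in (9) tends to $1-j/(n+c)$.

These limits are the coefficients of $(1-s)(1+s/(n+c))$, which corresponds to the exponential law of rate $n+c$. By the method of moments, $U_n$ converges to that law. The limiting density of $\theta$ is thus proportional to $\theta^{-n-c-1}$ on $[x_{(n)},\infty)$. □

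Classical asymptotics [23] give $nb_n\to j_0^2/4\approx1.446$, where $j_0$ is the first positive zero of the Bessel function of order zero. The unbiased estimator corresponds instead to the constant $1$.

### 5.2 Finite parameter spaces

The operator $\Psi$ of [9] imputes $m$ observations at a time and takes the stationary law of the resulting chain. It then replaces $p_x$ by the limit of these laws as $m\to\infty$.

Let $\mathcal K$ be finite, with positive densities $v_i$. For $i\ne j$, the Chernoff information is
$$C_{ij}=-\log\min_{0\le s\le1}\int v_i^{1-s}v_j^s .$$
When $\nu_i\ne\nu_j$, the minimum is attained at a unique $s_{ij}\in(0,1)$.

**Theorem 5.2.** *Suppose that $\log(v_j/v_i)$ has a non-lattice distribution for all $i\ne j$, and that the $C_{ij}$ are distinct for distinct unordered pairs. Then one application of $\Psi$ takes maximum likelihood to a Bayesian system. Its prior is determined by*
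$$\frac{\pi(j)}{\pi(i)}=\frac{1-s_{ij}}{s_{ij}}$$
*along the edges of the minimum spanning tree for the weights $C_{ij}$.*

*Proof.* Fix $x$ and let $P_m$ be the transition matrix. For $i\ne j$ put
$$s=s_{ij},\qquad\ell=\log\frac{L_x(j)}{L_x(i)},\qquad Q=e^{C_{ij}}v_i^{1-s}v_j^s.$$
Under $Q$, the variable $\log(v_j/v_i)$ has mean zero and finite variance. Consequently $\mathrm{KL}(Q|\nu_i)=\mathrm{KL}(Q|\nu_j)=C_{ij}$. If $S_m$ is its sum over the imputed sample, then
$$P_m(i,j)=e^{-mC_{ij}}\,\mathbb E_Q\big[e^{-sS_m};\hat\theta=j\big]. \tag{10}$$
Since $\hat\theta=j$ implies $S_m\ge-\ell$, we have $P_m(i,j)=O(e^{-mC_{ij}})$ for every pair.

Now let $ij$ be an edge of the tree and let $k\ne i,j$. We claim that $\mathrm{KL}(Q|\nu_k)>C_{ij}$. Otherwise Jensen's inequality would give, for $0\le t\le1$,
$$-\log\int v_i^{1-t}v_k^t\le(1-t)\mathrm{KL}(Q|\nu_i)+t\,\mathrm{KL}(Q|\nu_k)\le C_{ij}.$$
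Then $C_{ik}\le C_{ij}$, and likewise $C_{jk}\le C_{ij}$. The edge $ij$ would be the heaviest in a triangle and could not lie in the minimum spanning tree.

It follows that $\log(v_k/v_j)$ has negative mean under $Q$, possibly $-\infty$. Its moment generating function is finite on $[0,s]$ by Hölder's inequality. Thus, outside an event of exponentially small $Q$-probability, $j$ has larger likelihood than every $k\ne i,j$.

Applying the non-lattice estimate of Bahadur and Rao [2] in (10) now gives
$$P_m(i,j)\sim K\,s^{-1}e^{s\ell}\,m^{-1/2}e^{-mC_{ij}}.$$
Here $K>0$ depends only on the $Q$-variance of $\log(v_j/v_i)$, and ties are negligible. Interchanging $i$ and $j$ preserves $Q$ and $K$, and replaces $(s,\ell)$ by $(1-s,-\ell)$. Hence
$$P_m(i,j)/P_m(j,i)\to e^\ell(1-s)/s. \tag{11}$$

For large $m$ the chain is irreducible and aperiodic. Its stationary mass at $i$ is proportional to the sum, over spanning trees directed towards $i$, of the products of transition probabilities [7, Chapter 6]. By the estimates above, the minimum spanning tree dominates every other tree by an exponential factor. Moving its root from $i$ to a neighbour $j$ reverses only the edge $ij$. The ratio of the stationary masses at $j$ and $i$ therefore has the limit (11), as required. □

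## 6 Discussion

The results separate the sources of Bayes' rule and of the prior. The rule comes from maximum likelihood, which weighs real and imputed data on the same scale and makes the fitted signal a gradient. The prior comes from the penalty and the geometry of the thought experiment. For the Hellinger signal that geometry is fixed by the model.

Theorem 3.2 concerns backward refinement and makes no assertion about the iterates of $\Psi$. It requires compactness and a Gaussian thought experiment, and in full generality it gives convergence only along subsequences. Its error bound grows exponentially with the horizon, so we do not put the construction forward as an algorithm.

Theorem 5.1 shows that the failure in the uniform model lies with the operator rather than with the principles. Together with Theorem 5.2, it shows that irregular models can reach Bayesian inference using their own samples. A description of all models with this property remains to be found.

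## A Proofs of Theorem 3.5 and Corollary 3.6

We use Mourtada's comparison theorem [16, Theorem 4.1]. Let $G$ and $G'$ be continuous centred Gaussian processes on a compact metric space. If $\mathbb E(G_u-G_v)^2\le\mathbb E(G'_u-G'_v)^2$ for all $u,v$, then
$$\mathbb E\max e^{G-\operatorname{Var}G/2}\le\mathbb E\max e^{G'-\operatorname{Var}G'/2}. \tag{12}$$
The result is stated there for subsets of Euclidean space. This form follows by taking finite index sets and using monotone convergence.

The next lemma is of a standard type, going back to [18].

**Lemma A.1.** *Under Assumption 3.4, the field $X$ associated with $s=s_\theta$ exists and has a continuous version. Put $V(F)=\mathbb E\max_Fe^{X-s/2}$. As all sides of a box $F$ tend to infinity, $V(F)/|F|\to\mathcal H(s)\in(0,\infty)$.*

*Proof.* Any finite subset of $\mathbb R^d$ has a translate that $u\mapsto\theta+A_cu$ maps into $\mathcal K$ for small $c$. On this translate,
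$$c^{-1}|h(\theta+A_cu)-h(\theta+A_cv)|^2\to s(u-v)\quad\text{as }c\to0.$$
So $s(u-v)$ is a limit of squared Hilbert distances, and $X$ exists. By homogeneity, $s(u)$ lies between two positive multiples of $\sum_i|u_i|^{\alpha_i}$. This gives a continuous version, and hence finiteness of $V$.

The set function $V$ is monotone and subadditive, and it is translation invariant by (12). Covering a large box by translates of a fixed box $F_0$ gives $\limsup V(F)/|F|\le V(F_0)/|F_0|$. The limit therefore exists and equals $\inf_{F_0}V(F_0)/|F_0|$.

For positivity, put $z_u=e^{X(u)-s(u)/2}$. Then $\mathbb Ez_u=1$ and $\mathbb E\sqrt{z_uz_v}=e^{-s(u-v)/8}$. Apply the inequality
$$\max_uz_u\ge\sum_uz_u-\sum_{u\ne v}\sqrt{z_uz_v}$$
on $F\cap b\mathbb Z^d$. This gives
$$\mathcal H(s)\ge b^{-d}\Big(1-\sum_{v\in b\mathbb Z^d\setminus\{0\}}e^{-s(v)/8}\Big),$$
which is positive for large $b$. □

*Proof of Theorem 3.5.* Take $a_T=1$, and fix $\theta$ and $\epsilon\in(0,1)$. Choose a relatively open box $O\ni\theta$ on which the ratio in Assumption 3.4(2) lies between $1-\epsilon$ and $1+\epsilon$. For a non-degenerate closed box $F\subset O$, (12) gives
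$$V(A_{(1-\epsilon)T}F)\le W_T(1_F)\le V(A_{(1+\epsilon)T}F).$$
By Lemma A.1, all limit points of $T^{-\kappa}W_T(1_F)$ lie in the interval
$$\big[(1-\epsilon)^\kappa\mathcal H(s_\theta)|F|,\ (1+\epsilon)^\kappa\mathcal H(s_\theta)|F|\big]. \tag{13}$$
Covering $\mathcal K$ by finitely many such boxes shows that $T^{-\kappa}W_T(1)$ is bounded away from $0$ and $\infty$ for large $T$.

Take any subsequence along which $T^{-\kappa}W_T(1)\to c$ and $\pi_T\to\pi$. By Lemma 4.4, $c\pi(F)$ lies in (13) whenever the boundary of $F$ relative to $\mathcal K$ is $\pi$-null.

Only countably many coordinate hyperplanes carry mass. Every closed box in $O$, degenerate or not, is therefore a decreasing limit of such boxes and satisfies the same bounds. Since $\theta$ was arbitrary, $c\pi$ is absolutely continuous. Since $\epsilon$ was arbitrary, its density equals $\mathcal H(s_\theta)$ at every interior Lebesgue point.

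Thus $c\pi=\mu$ for every such subsequence. Both assertions follow, the first by another application of Lemma 4.4. □

*Proof of Corollary 3.6.* For continuous $g\ge0$,
$$\max_ic_iT^{-\kappa_i}W_T(g1_{\mathcal K_i})\le W_T(a_Tg)\le\sum_ic_iT^{-\kappa_i}W_T(g1_{\mathcal K_i}).$$
Theorem 3.5, applied on $\mathcal K_i$, gives $T^{-\kappa_i}W_T(g1_{\mathcal K_i})\to\mu_i(g)$. For a single point this is immediate.

Hence $W_T(a_T)$ is bounded away from $0$ and $\infty$ for large $T$. Along any subsequence with $W_T(a_T)\to c$ and $\pi_T\to\pi$, Lemma 4.4 gives
$$c_j\mu_j\le c\pi\le\sum_ic_i\mu_i\qquad\text{for every }j .$$
The $\mu_i$ are mutually singular, so $c\pi=\sum_ic_i\mu_i$. □
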